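\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\TT}{\mathrm{TT}_<}
\newcommand{\OB}{\mathrm{OBDD}_<}

\title{Sets That Contain Their Own Sum:\\
A Short Proof That Tensor Trains Are More Succinct Than OBDDs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor trains and ordered binary decision diagrams (OBDDs) both represent a
Boolean function along a linear order of its variables. Onaka, Nakamura,
Nishino, and Yasuda proved that tensor trains are exponentially more succinct.
Their proof rests on a published lower bound for the hidden weighted bit
function. We give a shorter proof that needs no outside lower bound. Our
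function asks whether a subset of $\mathbb{F}_2^d$ contains the sum of its
elements. It has $n=2^d$ variables and, in every variable order, a tensor train
of rank $2n$ with entries $0$ and $1$, while its OBDDs need at least
$2^{n/2}/(2n)$ nodes. Each bound takes one paragraph, as does the simulation of
OBDDs by tensor trains. We also show that, when size counts all entries of a
train, this gap is optimal up to a constant factor in the exponent.
\end{abstract}

\section{Introduction}

In knowledge compilation, a Boolean function is stored in a form on which later
queries are cheap. Candidate forms are compared by the space they need and by
the operations they support in polynomial time \citep{dm02}. The
\emph{ordered binary decision diagram} (OBDD) of \citet{bryant86} is a standard
point of reference. A \emph{tensor train} \citep{oseledets11} instead writes
each value of the function as a product of matrices, one selected by each
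variable.

The main theorem of \citet{onaka25} is that tensor trains with entries in
$\{-1,0,1\}$ are more succinct than OBDDs. Their proof establishes more than a
comparison under one fixed order. It gives a function whose tensor train rank
is linear in every order and whose OBDD size is $2^{\Omega(n)}$ in every order.
The proof has three steps. It converts an OBDD into a level-wise smooth OBDD
and then into a tensor train. It verifies a train for the hidden weighted bit
function (HWB) by an induction on cyclically shifted vectors. Finally, it
cites the OBDD lower bound for HWB from \citet{bollig99}.

This paper proves the theorem in the same strong form and shortens each step.
First, the nodes of an OBDD serve directly as matrix indices, so no
intermediate diagram is built. Second, we replace HWB by the question whether
a set of binary vectors contains its own sum. A train answers it by adding up
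all the vectors but one and testing for zero. Third, the OBDD lower bound
follows from the fact that more than half of the vectors in $\mathbb{F}_2^d$
always span the space. The rank stays $2n$, and for $n$ a power of two the
lower bound rises from $\Omega(2^{0.2n})$ to $2^{n/2}/(2n)$.

\section{Related Works}

HWB outputs the input bit whose index is the number of ones \citep{bryant91},
and its OBDDs have size $\Omega(2^{0.2n})$ in every order \citep{bollig99}.
\citet[Proposition~3.6]{amarilli20} use it to separate unambiguous OBDDs from
OBDDs. \citet{dcs26} show that its rank across every cut of the variables is at
most $n+2$, which gives small tensor networks with rational entries. Like
\citet{onaka25}, both papers cite the hardness of HWB. Proving that hardness
takes some care, because the unread variables can move the index only within an
interval. One must find an interval containing many variables already read, and
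then count assignments of a prescribed weight. Our proof needs neither step.

Short arguments are known for weaker separations. The multiplexer has low rank
and exponentially many subfunctions when its data variables come first
\citep[see][]{dcs26}, but it has a small OBDD in the reverse order. The
indirect storage access function has a small decision tree and is hard for
OBDDs in every order, but the bound is only $2^{\Omega(n/\log n)}$
\citep{breitbart95,wegener00}.

The closest relative of our function is the weighted sum function of
\citet{sz00}, whose index is $\sum_i ix_i$ modulo a prime. We take from them
the idea of steering a weighted sum to any desired index with the unread
variables. They do this with a theorem of Dias da Silva and Hamidoune on subset
sums, and obtain a stronger bound that covers all read-once branching programs.
We add in $\mathbb{F}_2^d$, where the sum is the familiar Hamming code syndrome
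and subset sums are just linear combinations. Our train shares its rank and its
block triangular shape with that of \citet{onaka25}. Reading a matrix product
as a count of walks is standard in the theory of weighted automata.

\section{Preliminaries}

We use the representations and size measures of \citet{onaka25}. Throughout,
$<$ is a total order on the variables.

\paragraph{OBDD:}
An $\OB$ is a rooted directed acyclic graph $B$ with two terminals, $\bot$ and
$\top$. Every other node is labeled by a variable and has a $0$-child and a
$1$-child. Labels increase along edges. An assignment is evaluated by starting
at the root and repeatedly moving to the child given by the value of the
current label. The output is $1$ exactly when this path ends at $\top$. The
size $|B|$ is the number of nodes. An OBDD is an $\OB$ for some order $<$.

\paragraph{Tensor train:}
A $\TT$ for a Boolean function $f$ reads variables $y_1<\dots<y_m$, where
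$m\ge1$; it may skip variables on which $f$ does not depend. Its $i$-th
\emph{core} is a pair of $r_i\times r_{i+1}$ matrices $A_i(0),A_i(1)$ with
entries in $\{-1,0,1\}$, where $r_1=r_{m+1}=1$. On every assignment it must
satisfy
\begin{equation}\label{eq:tt}
f=A_1(y_1)A_2(y_2)\cdots A_m(y_m),
\end{equation}
with arithmetic over the reals. Its \emph{rank} is $\max_i r_i$, and its
\emph{size} is the number of entries, $\sum_i 2r_ir_{i+1}$.

\paragraph{Knowledge compilation map:}
For representation classes $C$ and $D$, write $C\le D$ if there is a polynomial
$p$ such that each $\beta\in D$ has an equivalent $\alpha\in C$ with
$|\alpha|\le p(|\beta|)$. The class $C$ is \emph{more succinct} than $D$ if
$C\le D$ and $D\not\le C$ \citep{dm02}.

\section{Main Results}

We prove the succinctness theorem of \citet[Theorem~1]{onaka25} with the
following explicit bounds.

\begin{thm}\label{thm:succinct}
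For every order $<$, we have $\TT\le\OB$ and $\OB\not\le\TT$. More precisely:
\begin{enumerate}
\item[(a)] Every $\OB$ $B$ has an equivalent $\TT$ of size at most $2|B|^3$.
\item[(b)] For each power of two $n\ge2$ there is an $n$-ary function $f_n$,
independent of $<$, with a $\TT$ of rank $2n$ and size at most $8n^3$, such
that every OBDD for $f_n$, in any order, has at least $2^{n/2}/(2n)$ nodes.
\end{enumerate}
The trains in both parts use only the entries $0$ and $1$.
\end{thm}

For other $n\ge2$, take the largest power of two below $n$ and add dummy
variables. Fixing variables never enlarges an OBDD, so the lower bound is then
at least $2^{n/4}/(2n)$, which is still $\Omega(2^{0.2n})$.

Onaka et al.\ pair succinctness with the following tractability result, their
Theorem~2. It is independent of Theorem~\ref{thm:succinct}. For completeness,
the Appendix gives a condensed version of their argument, for which we claim no
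novelty.

\begin{thm}\label{thm:operations}
On tensor trains with a common order, the following take polynomial time in the
size of the input, including any clause or term: consistency (CO), validity
(VA), equivalence (EQ), sentential and clausal entailment (SE, CE), the
implicant test (IM), model counting (CT), binary conjunction and disjunction
($\wedge$BC, $\vee$BC), negation ($\neg$C), conditioning (CD), and forgetting
one variable (SFO). If a train reads $m$ of $n$ variables, its count is
returned in the form $c\cdot2^{n-m}$. Model enumeration (ME) takes polynomial
time in the size of the train and the number of models.
\end{thm}

Theorem~\ref{thm:succinct}(b) gives trains of size $S$ whose OBDDs have size
$2^{\Omega(S^{1/3})}$. Only the constant in this exponent can be improved.

\begin{thm}\label{thm:optimal}
Every $\TT$ of size $S$ has an equivalent $\OB$ of size
$2^{\mathcal{O}(S^{1/3})}$.
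\end{thm}

\section{Proofs}

\subsection{High-Level Ideas}

A tensor train can count walks, whereas an OBDD follows a single walk. This
gives the simulation. To decide whether a set contains its own sum, a train
tries each element as the sum, with one walk per element, and at most one walk
succeeds. An OBDD cannot try alternatives. While more than half of the
variables are unread, the sum can still become any vector, so the OBDD must
remember almost everything it has read.

\subsection{Proof of Theorem~\ref{thm:succinct}}

Take variables $y_1<\dots<y_m$ with $m\ge1$, a finite set $Q$ of states, and
$s,t\in Q$. For each $y_i$ and each of its two values, specify a set of allowed
\emph{moves} $q\to q'$. A \emph{walk} for an assignment is a sequence
$s=q_0,q_1,\dots,q_m$ in which each move $q_{i-1}\to q_i$ is allowed by the
value of $y_i$.

\begin{lem}\label{lem:walks}
If, on every assignment, $f$ equals the number of walks ending at $t$, then $f$
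has a $\TT$ with entries in $\{0,1\}$, rank at most $|Q|$, and size at most
$2m|Q|^2$.
\end{lem}
\begin{proof}
Let $A_i(b)$ be the adjacency matrix of the moves allowed by $y_i=b$. The
$(s,t)$ entry of $A_1(y_1)\cdots A_m(y_m)$ counts the walks ending at $t$. Keep
only row $s$ in the first core and only column $t$ in the last.
\end{proof}

\paragraph{Proof that $\TT\le\OB$:}
Let $y_1<\dots<y_m$ be the labels occurring in $B$, or any one variable if
there are none. Then $m\le|B|$. Let $Q$ be the nodes of $B$, let $s$ be the
root, and let $t=\top$. When $y_i=b$, a node labeled $y_i$ moves to its
$b$-child, and every other node moves to itself. Each assignment has exactly
one walk. Since labels increase along edges, this walk follows the evaluation
path of $B$, with pauses, all the way to its terminal. Lemma~\ref{lem:walks}
gives part~(a). \qed

\paragraph{Proof that $\OB\not\le\TT$:}
Let $n=2^d\ge2$, and index the $n$ variables $x_g$ by the vectors $g$ of
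$G=\mathbb{F}_2^d$. Identify an assignment with the set
$X=\{g\in G: x_g=1\}$, and write $\sigma(X)=\sum_{g\in X}g$.

\begin{dfn}
$f_n(X)=1$ if and only if $\sigma(X)\in X$.
\end{dfn}

\begin{prop}\label{prop:upper}
In every order, $f_n$ has a tensor train with entries in $\{0,1\}$, rank $2n$,
and size at most $8n^3$.
\end{prop}
\begin{proof}
Let $Q=G\times\{0,1\}$, $s=(0,0)$, and $t=(0,1)$. When $x_g=0$, every state
moves to itself. When $x_g=1$, the moves are
\[
(h,c)\to(h+g,c)\quad\text{(add $g$)},\qquad\qquad
(h,0)\to(h,1)\quad\text{(omit $g$)},
\]
for $h\in G$ and $c\in\{0,1\}$. A walk whose second coordinate ends at $1$
omits exactly one $g\in X$. For each $g\in X$ there is one such walk, and it
ends at $(\sigma(X)-g,\,1)$. Hence one walk ends at $t$ if $\sigma(X)\in X$,
and none does otherwise. Apply Lemma~\ref{lem:walks}.
\end{proof}

\begin{prop}\label{prop:lower}
Every OBDD $B$ for $f_n$ has at least $2^{n/2}/(2n)$ nodes.
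\end{prop}
\begin{proof}
Let $L\subseteq G$ index the first $n/2-1$ variables in the order of $B$, and
let $R=G\setminus L$. A proper subspace of $G$ has at most $n/2$ elements, so
$R$ spans $G$. Over $\mathbb{F}_2$, this says that every vector is $\sigma(Y)$
for some $Y\subseteq R$. For $X\subseteq L$, let $v(X)$ be the node that $B$
reaches after reading the variables of $L$. The pair $(v(X),\sigma(X))$
determines $X$. Indeed, given $g\in L$, choose $Y\subseteq R$ with
$\sigma(Y)=g-\sigma(X)$. Continuing from $v(X)$ on $Y$ yields $f_n(X\cup Y)$,
which is $1$ exactly when $g\in X$, because $\sigma(X\cup Y)=g$ and
$g\notin Y$. There are at most $|B|\cdot n$ pairs, so
$|B|\cdot n\ge2^{n/2-1}$.
\end{proof}

The two propositions give part~(b). No polynomial in $8n^3$ bounds
$2^{n/2}/(2n)$, so the proof of Theorem~\ref{thm:succinct} is complete. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

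Take a train \eqref{eq:tt} of size $S$. For $0\le i\le m$, let $w_i$ be the
number of distinct subfunctions obtained from $f$ by fixing $y_1,\dots,y_i$.
Then $w_0=1$ and $w_{i+1}\le2w_i$. For each $i<m$ and each of these
subfunctions, create a node labeled $y_{i+1}$ whose children are its two
restrictions, using the terminals at level $m$. This is an $\OB$ for $f$ with
at most $m\max_i w_i+2$ nodes.

The subfunctions at level $i$ are the distinct rows of the truth table of $f$,
arranged as a $2^i\times2^{m-i}$ matrix. Splitting \eqref{eq:tt} after its
$i$-th factor shows that this matrix has rank at most $r_{i+1}$. A row is
determined by its entries in a set of columns forming a basis of the column
space, and these entries are $0$ or $1$. Hence $w_i\le2^{r_{i+1}}$. (This
standard estimate also appears in \citealp[Lemma~3.3]{dcs26}.)

Let $w_\ell$ be the largest $w_i$, and put
$k=\lfloor\log_2w_\ell\rfloor\le\ell$. Since $w_i$ at most doubles at each
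level, $w_{\ell-k+j}\ge2^j$ for $0\le j\le k$, and therefore
$r_{\ell-k+j+1}\ge j$. It follows that
\[
S\ \ge\ \sum_{j=1}^{k}2\,r_{\ell-k+j}\,r_{\ell-k+j+1}
\ \ge\ \sum_{j=1}^{k}2(j-1)j\ =\ \tfrac23(k^3-k).
\]
Thus $k=\mathcal{O}(S^{1/3})$. As $m\le S$, the OBDD has at most
$S\,2^{k+1}+2=2^{\mathcal{O}(S^{1/3})}$ nodes. \qed

\section{Discussion}

Proposition~1 of \citet{onaka25} states size $\mathcal{O}(n^2)$ for their HWB
train, which may look stronger than our $8n^3$. However, each interior core of
that train consists of two $2n\times2n$ matrices. It has $\mathcal{O}(n^2)$
\emph{nonzero} entries, but its size under their definition is $\Theta(n^3)$.
Our train matches both counts, since each core has at most $5n$ nonzero
entries. By Theorem~\ref{thm:optimal}, any function of OBDD size
$2^{\Omega(n)}$ needs tensor trains of size $\Omega(n^3)$, so cubic size is
necessary for both HWB and $f_n$. This correction does not affect their
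succinctness theorem.

The proof of Theorem~\ref{thm:succinct} uses no negative entries, and each
assignment has at most one walk ending at $t$. As in the separation of
\citet{amarilli20}, an unambiguous choice is enough to produce the gap, and no
cancellation is needed.

\section{Conclusion}

Asking whether a subset of $\mathbb{F}_2^d$ contains its own sum separates
tensor trains from OBDDs in every variable order. The complete succinctness
proof uses two elementary facts: matrix products count walks, and a proper
subspace contains at most half of the vectors. With size measured by the number
of entries, the resulting gap is optimal up to a constant factor in the
exponent.

\appendix
\section{Appendix: Proof of Theorem~\ref{thm:operations}}

The argument follows \citet{onaka25} and uses the tensor identities of
\citet{oseledets11}. Inserting a core made of two identity matrices changes
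neither the function nor the rank, so we may assume that two given trains read
the same variables. Four operations act directly on the cores.

\paragraph{CT:}
By distributivity, $c=\prod_{i=1}^m\bigl(A_i(0)+A_i(1)\bigr)$ counts the
satisfying assignments of $y_1,\dots,y_m$. For rank $r$, the entries of the
partial products have absolute value at most $(2r)^m$, so they have
polynomially many bits.

\paragraph{$\wedge$BC:}
If $f$ and $f'$ have matrices $A_i(b)$ and $A'_i(b)$, then the Kronecker
products $A_i(b)\otimes A'_i(b)$ represent $ff'=f\wedge f'$. This follows from
$(P\otimes P')(U\otimes U')=PU\otimes P'U'$.

\paragraph{$\neg$C:}
If $m=1$, replace $A_1(b)\in\{0,1\}$ by $1-A_1(b)$. Otherwise, replace the
first, interior, and last matrices by
\[
\begin{pmatrix}1&-A_1(b)\end{pmatrix},\qquad
\begin{pmatrix}1&0\\0&A_i(b)\end{pmatrix},\qquad
\begin{pmatrix}1\\A_m(b)\end{pmatrix},
\]
respectively. The product is $1-f$.

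\paragraph{CD:}
To fix $y_i=b$, overwrite $A_i(1-b)$ with $A_i(b)$. Fixing a variable that the
train does not read requires no change.

\paragraph{The remaining operations:}
The three transformations above take polynomial time and keep all entries in
$\{-1,0,1\}$. We obtain $\vee$BC from De Morgan's law, and SFO from
$\exists x.f=(f|x)\vee(f|\neg x)$. CO and VA test $c>0$ and $c=2^m$. SE tests
whether $f\wedge\neg f'$ has no model, and EQ is SE in both directions. A term
is a rank-one train whose factors are its literals, and a clause is a negated
term, so IM and CE are cases of SE.

For ME, suppose that $f$ has $M\ge1$ models; the case $M=0$ is detected by CO.
Branch on $y_1,\dots,y_m$ in turn using CD, and discard inconsistent branches
using CO. At most $M$ branches survive at each depth. Extend each final branch
in all ways to the unread variables. Since $2^{n-m}\le M$, we have
$n\le m+\log_2M$, so writing out the models also takes polynomial time. \qed

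\end{document}
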